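\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\LL}{\mathbb{L}}
\newcommand{\rad}{^{\mathrm{rad}}}
\newcommand{\db}{\bar\partial}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}

\begin{document}

\begin{center}
\Large\bf Recurrence and the tail of the stationary distribution for state-dependent random walks in the plane: sharp tests by the mean drift
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
\begin{minipage}[c]{12cm}
\begin{center}\textbf{Abstract}\end{center}

We study uniformly elliptic state-dependent random walks with bounded jumps on a planar lattice, assuming no reversibility, symmetry or smoothness. We prove a sufficient condition for recurrence, a necessary condition for positive recurrence, and lower bounds for the tail of the stationary distribution. They have the form of the one-dimensional near critical formulas. The size of the drift is \emph{averaged} over circles, where the classical tests take a maximum, and there is a correction quadratic in the distance of the step laws from a fixed centred law. When the correction is bounded the tests are sharp: they are attained by radial perturbations of the simple random walk. For planar Brownian motion with a locally bounded drift they hold with no correction. The extremal role of radial drifts fails in dimensions three and higher.

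\medskip
\textbf{Keywords:}\quad random walk, recurrence, positive recurrence, stationary distribution, Khasminskii's test, similarity principle.\\
\textbf{Mathematics Subject Classification}: Primary 60J10; Secondary 60J60, 30G20
\end{minipage}
\end{center}

\section{Introduction and Main Results}

\subsection{The background and motivation}

A random walk on the half line is near critical if its step law at site $i$ approaches a centred law as $i\to\infty$. Its type and its stationary tail are then decided by the accumulated drift. For nearest-neighbour steps this can be read off from a product formula \cite{KM}. Hong and Zhou \cite{HZ} treated the reflecting $(1,R)$-walk, where one multiplies matrices. For $R=2$ and an inward perturbation of size $\varepsilon_i\downarrow0$ with $\sum\varepsilon_i^2<\infty$, they found that the walk is positive recurrent exactly when
\begin{equation}\label{hz}
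\sum_i\exp\Big\{-\kappa\sum_{k\le i}\varepsilon_k\Big\}<\infty ,
\end{equation}
and that the exponent gives the logarithmic asymptotics of the stationary distribution. Here $\kappa\varepsilon_i$ is twice the size of the drift divided by the limiting variance.\footnote{In the notation of \cite{HZ} this gives $\kappa=4/(q+p_2)$. The value $4/q$ printed there omits their factor $(1-\lambda_2)^{-1}$.} For general jumps in one dimension see \cite{La,MPW,DKW}.

The centred walk is also null recurrent in the plane, and the same questions arise. How much drift does it take to make the walk transient, or positive recurrent? How light a tail can a given amount of drift produce? There is now no product formula. The general tool for non-reversible processes is a radial Lyapunov function, which sees only the worst point of each circle. For example, Khasminskii's test \cite{Kh,Bh} says that the planar diffusion with generator $\frac12\Delta+b\cdot\nabla$ is recurrent if
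\begin{equation}\label{kh}
\int^\infty\frac1r\exp\Big\{-2\int_1^r\max_{|z|=t}b\rad(z)\,dt\Big\}dr=\infty ,
\end{equation}
where $b\rad$ is the outward component of $b$. Lamperti's method gives tests of the same kind for walks \cite{La,MPW}. A single bad site on each circle makes them useless.

Averaged criteria are known when there is extra structure: reversibility \cite{NW,Ic,Ly}, a stationary measure given in advance \cite{GL}, or a drift that is homogeneous in the radius \cite{Pi}. Walks with impurities have been studied when the impurities are finite in number \cite{ST,DIP}, are placed at random \cite{MPSV}, or lie on the axes \cite{AD}.

We show that in the plane no such structure is needed. The maximum over a circle can be replaced by the mean of $|b|$, with the same constant. So one half of the test (\ref{hz}) survives for an arbitrary planar drift, and spreading the drift radially is the most efficient way to use it. We know of no earlier result of this kind, for walks or for diffusions.

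\subsection{Main results}

Let $\LL=\mathbb Ze_1+\mathbb Ze_2\subset\mathbb C$ be a lattice whose cells have area one, for example $\mathbb Z^2$. Let $P$ be a transition matrix on $\LL$ such that, for some $R<\infty$ and $\delta>0$,
\begin{itemize}
\item[(A1)] $P(x,y)=0$ for $|x-y|>R$;
\item[(A2)] $P(x,x\pm e_i)\ge\delta$ for all $x$ and $i=1,2$.
\end{itemize}
Fix a reference law $p$ on $\LL\cap\{|v|\le R\}$ with mean zero and covariance $\sigma^2I$, $\sigma>0$. Any nondegenerate covariance on $\mathbb Z^2$ takes this form after an area-preserving linear map. A constant is called \emph{structural} if it depends only on $\LL,R,\delta,p$. Put
\[
b(x)=\sum_v vP(x,x+v),\qquad b\rad(x)=\frac{\Re(b(x)\bar x)}{|x|},\qquad \varepsilon(x)=\sum_v|P(x,x+v)-p(v)|,
\]
and define
\begin{equation}\label{def}
\begin{gathered}
\Lambda_\pm(r)=\frac1{2\pi\sigma^2}\sum_{0<|x|\le r}\frac{|b(x)|\pm b\rad(x)}{|x|},\qquad
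Q(r)=\sum_{0<|x|\le r}\frac{\varepsilon(x)^2}{|x|},\\
\Lambda(r)=\Lambda_+(r)+\Lambda_-(r)=\frac1{\pi\sigma^2}\sum_{0<|x|\le r}\frac{|b(x)|}{|x|}.
\end{gathered}
\end{equation}
All four functions are nondecreasing. One should read $\Lambda(r)$ as $2\sigma^{-2}$ times the integral of the circular mean of $|b|$. If $\varepsilon(x)\le\varepsilon_{\lfloor|x|\rfloor}$ with $\sum\varepsilon_i^2<\infty$, the condition used in \cite{HZ}, then $Q$ is bounded.

\subsubsection{\it A criterion for recurrence}

Let $g_N$ be the expected number of visits to $0$ made by the walk, started at $0$, before it leaves $\{|x|\le N\}$.

\begin{theorem}\label{t1}
Assume {\rm(A1)} and {\rm(A2)}. There are structural constants $c,K>0$ such that for all $N\ge1$,
\[
g_N\ge c\sum_{n=1}^N\frac1n\exp\{-\Lambda_+(n)-KQ(n)\}.
\]
In particular, the walk is recurrent if
\begin{equation}\label{rec}
\sum_{n=1}^\infty\frac1n\exp\{-\Lambda_+(n)-KQ(n)\}=\infty .
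\end{equation}
\end{theorem}

\noindent{\bf Remark}~ Give the simple random walk on $\mathbb Z^2$ a drift of size at most $a/\log n$, in any direction, at the sites $(n,0)$ for large $n$, with $\varepsilon=O(|b|)$. Then (\ref{rec}) holds for $a\le\pi/2$. For an outward drift, a test like (\ref{kh}) would need the size to be of order $1/(n\log n)$. Some correction such as $Q$ is unavoidable, because a planar walk with zero drift and varying covariance can be transient \cite{GMMW}. \qed

\subsubsection{\it The stationary measure and its tail: near critical}

A stationary measure is a nonzero solution $\mu\ge0$ of $\mu P=\mu$. Write
\[
A_r=\{x\in\LL: r/2\le|x|\le r\},\qquad M(r)=\sum_{r/4<|x|\le2r}\frac{|b(x)|}{|x|}.
\]

\begin{theorem}\label{t2}
Assume {\rm(A1)} and {\rm(A2)}. There is a structural constant $K$ such that the following holds for every stationary measure $\mu$, with a constant $C_\mu$ independent of $r$.

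(a) For all large $r$, with $\mathcal E(r)=K(M(r)+Q(2r))+C_\mu$,
\[
-\Lambda_-(r)-\mathcal E(r)\le\frac1{|A_r|}\sum_{x\in A_r}\log\mu(x)\le\Lambda_+(r)+\mathcal E(r).
\]

(b) If
\begin{equation}\label{pos}
\sum_{n=1}^\infty n\exp\{-\Lambda(n)-KQ(n)\}=\infty ,
\end{equation}
then $\mu$ has infinite mass. So under (\ref{pos}) the walk is not positive recurrent.

(c) For all large $r$, \ $\log\mu\{|x|\ge r\}\ge-\Lambda_-(r)-KQ(r)-C_\mu$.
\end{theorem}

The first consequence concerns power laws. Put $N_1(r)=\sum_{|x|\le r}|b(x)|$ and $N_2(r)=\sum_{|x|\le r}\varepsilon(x)^2$. A drift whose size has mean $ar^{-\alpha}$ on the circle of radius $r$ has $N_1(r)\sim2\pi a\,r^{2-\alpha}/(2-\alpha)$.

\begin{corollary}\label{c1}
Assume {\rm(A1)} and {\rm(A2)}.

\noindent Case 1. If $\limsup N_1(r)\,r^{-1}\log r<\pi\sigma^2$ and $N_2(r)=o(r/\log r)$, the walk is recurrent.

\noindent Case 2. Let $N_1(r)\le(2\pi a+o(1))r$ and $N_2(r)=o(r)$. If $a<\sigma^2$, the walk is not positive recurrent. Whenever a stationary distribution $\mu$ exists,
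\[
\mu\{|x|\ge r\}\ge r^{2-2a/\sigma^2-o(1)}.
\]
Case 3. Let $0<\alpha<1$, $N_1(r)\le(2\pi a+o(1))r^{2-\alpha}/(2-\alpha)$ and $N_2(r)=o(r^{2-\alpha})$. Whenever a stationary distribution $\mu$ exists,
\[
\log\mu\{|x|\ge r\}\ge-\Big(\frac{2a}{\sigma^2(1-\alpha)}+o(1)\Big)r^{1-\alpha}.
\]
\end{corollary}

The second concerns impurities of arbitrary position and arbitrary (elliptic) strength.

\begin{corollary}\label{c2}
Assume {\rm(A1)} and {\rm(A2)}, and let $P(x,x+\cdot)=p$ for $x$ outside a set $\mathcal I$. Put $S(r)=\sum_{x\in\mathcal I,\,0<|x|\le r}|x|^{-1}$. There is a structural $c>0$ such that the walk is recurrent if $S(r)\le c\log\log r+O(1)$, and is not positive recurrent if $S(r)\le c\log r+O(1)$.
\end{corollary}

\subsubsection{\it Sharpness, diffusions and higher dimensions}

For a function $W$ on $\mathbb Z^2$, let $P_W$ be the nearest-neighbour walk with $P_W(x,y)$ proportional to $e^{W(y)/2}$. We compare it with the simple random walk, so $\sigma^2=1/2$.

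\begin{proposition}\label{p1}
Let $\beta:[0,\infty)\to[0,1]$ be nonincreasing with $\int\beta^2<\infty$. Put $w(r)=4\int_0^r\beta$ and $W(x)=w(|x|)$. For both $P_W$ and $P_{-W}$, the function $Q$ is bounded and $\Lambda(r)=w(r)+O(1)$. The walk $P_W$ is recurrent if and only if (\ref{rec}) holds. The walk $P_{-W}$ is positive recurrent if and only if (\ref{pos}) fails, and it has a stationary measure comparable to $e^{-W}$.
\end{proposition}

Thus, among walks with $Q$ bounded and $\Lambda\le w+O(1)$, if any is transient then the radial outward one is, and if any is positive recurrent then the radial inward one is. Walks of the form $P_W$ also show that for $\sigma^2=1/2$ the constants in Corollary \ref{c1} are optimal, and that the orders $\log\log r$ and $\log r$ in Corollary \ref{c2} are optimal (Section \ref{s43}).

\begin{theorem}\label{t3}
Let $b:\mathbb R^2\to\mathbb R^2$ be Borel and locally bounded, and consider the diffusion with generator $\mathcal L=\frac12\Delta+b\cdot\nabla$. Write $\langle f\rangle_t$ for the mean of $f$ on the circle $|z|=t$.

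(a) The diffusion is recurrent if
\[
\int^\infty\frac1r\exp\Big\{-\int_1^r\big\langle|b|+b\rad\big\rangle_t\,dt\Big\}dr=\infty .
\]

(b) It has no stationary distribution if
\[
\int^\infty r\exp\Big\{-2\int_1^r\big\langle|b|\big\rangle_t\,dt\Big\}dr=\infty .
\]
\end{theorem}

For rotationally symmetric drifts pointing outwards in (a), or inwards in (b), these are the exact one-dimensional tests. The extremal role of such drifts is special to the plane.

\begin{proposition}\label{p2}
For every $d\ge3$ there is a bounded drift $b$ on $\mathbb R^d$ such that $\frac12\Delta+b\cdot\nabla$ is recurrent, although the mean of $|b|$ on the sphere of radius $r$ is $O(r^{-3/2})$. Every bounded drift of the form $\beta(|x|)x/|x|$ with $\beta(r)=O(r^{-3/2})$ gives a transient diffusion.
\end{proposition}

\noindent{\bf Remark}~ The tests are one-sided. They do not give sufficient conditions for a non-radial process to be transient or positive recurrent. They also do not contain (\ref{kh}), since they charge for tangential drift. We do not compute $K$. \qed

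\medskip
The method is as follows. On the half line, the flux of a stationary measure across each bond is zero, and this gives the product formula. In the plane the flux is only divergence free, so it has a stream function $\widetilde H$. If $H$ is the stationary density, then $G=H+i\widetilde H$ satisfies $\db G=\sigma^{-2}bH$, exactly for diffusions and approximately for walks. Since $\Re G>0$, we get
\[
|\db\log G|\le\sigma^{-2}|b|,\qquad|\arg G|<\pi/2 .
\]
This is linear in $|b|$, so it can be averaged. Passing to the logarithm is the similarity principle of Bers and Vekua \cite{Be,Ve}. What we add is a choice of the free additive constant in $G$ that turns it into sharp tests. The lattice errors are controlled by a discrete form of Moser's estimate for the logarithm of a positive solution \cite{Mo}.

Section \ref{s2} constructs $G$ and proves Theorem \ref{t1}. Theorem \ref{t2} is proved in Section \ref{s3}, and the remaining statements in Section \ref{s4}.

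\section{Proof of Theorem \ref{t1}}\label{s2}

In Sections \ref{s2} and \ref{s3}, the constants $c,C$ and those implied by $O(\cdot)$ are structural. Vectors are complex numbers, $\db=\frac12(\partial_1+i\partial_2)$, and $\nabla f=2\db f$ for real $f$. Integrals without a stated measure are with respect to area. We write $D(x,v)=P(x,x+v)-p(v)$.

The preparations cover two functions $h$ at once.
\begin{itemize}
\item[(G)] $h(x)$ is the expected number of visits to $x$, starting from $0$, before leaving $\{|x|\le N\}$. Here $N$ is large, and we set $s=1$.
\item[(S)] $h$ is a stationary measure. We set $N=\infty$ and $s=0$.
\end{itemize}
In both cases
\begin{equation}\label{eq}
h(y)-(hP)(y)=s\,1_{\{y=0\}},\qquad|y|\le N .
\end{equation}
By (A2), $h(x\pm e_i)\ge\delta h(x)$ inside this disc. So on $\{|x|\le3N/4\}$ the function $h$ is positive, and its values at points a bounded distance apart are comparable. All points used below lie in this smaller disc.

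A shell of bounded width at radius $r$ contains $O(r)$ sites. Hence $Q$ and $\Lambda_\pm$ change by $O(1)$ when $r$ changes by $O(1)$.

\subsection{An energy estimate}

Put $u=\log h$, $\nabla_vu(x)=u(x+v)-u(x)$ and $d(x)=|\nabla_{e_1}u(x)|+|\nabla_{e_2}u(x)|$. For a sufficiently large structural constant $L$, define the bounded function
\[
E(z)=\frac1{1+|z|}+\max_{x\in\LL,\ |x-z|\le L}\big(\varepsilon(x)+d(x)\big),\qquad z\in\mathbb C .
\]

\begin{lemma}\label{l1}
For $r\le N/2$, \ $\displaystyle\int_{|z|\le r}\frac{E(z)^2}{1+|z|}\le C(1+Q(r))$.
\end{lemma}

\begin{proof}
Let $\eta(x)=(1+|x|)^{-1/2}1_{\{|x|\le r+L\}}$, and put
\[
\theta(x)=\max_{|y-x|\le L}|\eta(y)-\eta(x)|,\qquad\bar d(x)=\max_{|y-x|\le L}d(y).
\]
Then $\sum\theta^2\le C$. Let $J=\sum\eta^2d^2$ and $J'=\sum\eta^2\varepsilon^2\le C(1+Q(r))$. It suffices to prove $J\le C(1+J')$. Since $d$ is bounded, $\sum\eta^2\bar d^{\,2}\le C(1+J)$.

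By (\ref{eq}), $\sum_xP(x,y)h(x)/h(y)\le1$. Multiplying by $\eta(y)^2$ and summing over $y$ gives
\[
\sum_{x,v}P(x,x+v)\big\{\eta(x+v)^2e^{-\nabla_vu(x)}-\eta(x)^2\big\}\le0 .
\]
For bounded $t$ we have $e^{-t}\ge1-t+ct^2$. Keep the quadratic term only for $v=e_1,e_2$ and use (A2). This gives
\begin{equation}\label{cacc}
cJ-C\le\sum_{x,v}\big(p(v)+D(x,v)\big)\big\{\eta(x+v)^2\nabla_vu(x)-\nabla_v(\eta^2)(x)\big\}.
\end{equation}
The part containing $D$ is at most
\[
C\sum\varepsilon\big\{(\eta^2+\theta^2)\bar d+\eta\theta+\theta^2\big\}\le C(1+J')^{1/2}(1+J)^{1/2}.
\]
In the part containing $p$, we have $\sum_x\nabla_v(\eta^2)(x)=0$. For $v=v_1e_1+v_2e_2$, write $\nabla_vu$ as a sum of increments along a lattice path from $0$ to $v$, and shift the summation variable in each increment. We get
\[
\sum_x\eta(x+v)^2\nabla_vu(x)=\sum_{i=1,2}v_i\sum_x\eta(x)^2\nabla_{e_i}u(x)+O\Big(\sum(\eta\theta+\theta^2)d\Big).
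\]
The main term vanishes on averaging over $v$, because $p$ has mean zero. The error is $O((1+J)^{1/2})$. So (\ref{cacc}) gives $J\le C(1+J')^{1/2}(1+J)^{1/2}$, as required.
\end{proof}

\subsection{The conjugate function}

Fix a smooth, compactly supported $\rho\ge0$ with $\sum_{x\in\LL}\rho(z-x)=1$, for instance the indicator of a cell convolved with a smooth probability density. Then $\int\rho=1$. Let $\ell$ be the sum of $R$, the diameter of a cell and $\max\{|z|:z\in\operatorname{supp}\rho\}$. For any function $f$ write
\[
f^*(z)=\sup_{|w-z|\le2\ell}|f(w)|,
\]
and write $f'$ for its real differential. Define the interpolated density and its flux by
\[
H(z)=\sum_xh(x)\rho(z-x),\qquad j(z)=\sum_{x,v}h(x)P(x,x+v)\,v\int_0^1\rho(z-x-tv)\,dt .
\]
If $x\in\LL$ and $w\in\mathbb C$ are within $3\ell$ of $z$, then $h(x)$, $H(w)$ and $H(z)$ are comparable. Since the translates of $\rho$ sum to one and $L$ is large, also
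\begin{equation}\label{loc}
|H(w)-h(x)|+|\nabla H(w)|\le CH(z)E(z).
\end{equation}
By (\ref{eq}),
\begin{equation}\label{divj}
\dv j=\sum_{x,v}h(x)P(x,x+v)\{\rho(z-x)-\rho(z-x-v)\}=s\rho(z).
\end{equation}

\begin{lemma}\label{l2}
Let $\xi=j+\frac12\sigma^2\nabla H$. Then $\xi^*\le CHE$. For smooth complex $f$ with support in $\{|z|\le N/2\}$ and compact,
\[
\int f\xi=\sum_xf(x)b(x)h(x)+O\Big(\int(f')^*HE\Big).
\]
\end{lemma}

\begin{proof}
Write $j=j_0+j_1$, where $P(x,x+v)$ is replaced by $p(v)$ in $j_0$ and by $D(x,v)$ in $j_1$. As $p$ has mean zero,
\[
j_0(z)=\sum_vp(v)v\int_0^1H(z-tv)\,dt=-\sum_vp(v)v\int_0^1(1-t)\,\partial_vH(z-tv)\,dt .
\]
The covariance assumption says $\sum_vp(v)v\,\partial_vH=\sigma^2\nabla H$. Hence
\[
\xi(z)=j_1(z)-\sum_vp(v)v\int_0^1(1-t)\{\partial_vH(z-tv)-\partial_vH(z)\}\,dt .
\]
The pointwise bound follows from (\ref{loc}). Integrate the second term against $f$ and move the translation onto $f$. By (\ref{loc}) the result is $O(\int(f')^*HE)$.

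In $j_1$, each function $z\mapsto\int_0^1\rho(z-x-tv)\,dt$ is a probability density supported within distance $\ell$ of $x$. Also $\sum_vD(x,v)v=b(x)$. Therefore
\[
\int fj_1=\sum_xh(x)\Big\{b(x)f(x)+O\Big(\varepsilon(x)\sup_{|w-x|\le\ell}|f'(w)|\Big)\Big\},
\]
and the error has the required form.
\end{proof}

Fix a structural $r_0=2^{k_0}\ge32\ell$. On the annulus $r_0/4<|z|<2N/3$, the field $j-sz/(2\pi|z|^2)$ is divergence free and has zero flux through circles, by (\ref{divj}). So there is a single-valued real function $\widetilde H$ on it with
\[
j-\frac{sz}{2\pi|z|^2}=\frac{\sigma^2}2\,i\nabla\widetilde H .
\]
Define
\[
G=H+i\widetilde H+\frac s{\pi\sigma^2}\log|z| .
\]
The two terms containing $s$ cancel in $\db G$. Using Lemma \ref{l2}, we find
\begin{equation}\label{dbar}
\db G=\sigma^{-2}\xi,\qquad|G'(w)|\le C(H(z)+s)E(z)\quad\text{for }|w-z|\le2\ell .
\end{equation}
The next identity takes the place of the product formula.

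\begin{lemma}\label{l3}
Let $V$ be a smooth vector field with compact support in $\{r_0/2\le|z|\le N/2\}$. Let $\Gamma=G+\zeta$, where $\zeta\in\mathbb C$ is any constant such that $\Re\Gamma\ge H+s$ on the support of $V$. Then, uniformly in $\zeta$,
\begin{multline}\label{key}
\int\big(\log|\Gamma|\,\dv V+\arg\Gamma\,\curl V\big)\\
=-\frac2{\sigma^2}\sum_x\Re\Big(\overline{V(x)}\,b(x)\frac{H(x)}{\Gamma(x)}\Big)+O\Big(\int\big(V^*E^2+(V')^*E\big)\Big),
\end{multline}
where $|\arg\Gamma|<\pi/2$.
\end{lemma}

\begin{proof}
We have $2\db\overline V=\dv V-i\curl V$. Integrating by parts and using (\ref{dbar}), the left side equals
\[
2\Re\int\log\Gamma\ \db\overline V=-\frac2{\sigma^2}\Re\int f\xi,\qquad f=\overline V/\Gamma .
\]
On the support of $V$ we have $|\Gamma|\ge H+s$. So (\ref{dbar}) gives $H\cdot(f')^*\le C\big((V')^*+V^*E\big)$, and we apply Lemma \ref{l2}. Replacing $h(x)$ by $H(x)$ in the sum costs $O(\int V^*E^2)$, by (\ref{loc}) and $|b|\le R\varepsilon$.
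\end{proof}

Fix a smooth radial probability density $\lambda$ supported in $\{5/8<|z|<7/8\}$, and put $\lambda_r(z)=r^{-2}\lambda(z/r)$. Let $\gamma_\pm(x)=(|b(x)|\pm b\rad(x))/(2\pi\sigma^2|x|)\ge0$ be the terms of $\Lambda_\pm$.

\begin{lemma}\label{l4}
Let $r_0\le r\le t\le N/2$, and let $\Gamma=G+\zeta$ satisfy $\Re\Gamma\ge H+s$ on $\{r/2\le|z|\le t\}$. Put
\[
\omega(z)=\int_{|w|\le|z|}(\lambda_r-\lambda_t)\in[0,1],\qquad I=\int_{r/2\le|z|\le t}\frac{E^2}{|z|}.
\]
Then
\[
-\sum_x\omega(x)\gamma_-(x)-CI\le\int(\lambda_t-\lambda_r)\log|\Gamma|\le\sum_x\omega(x)\gamma_+(x)+CI .
\]
\end{lemma}

\begin{proof}
Take $V(z)=\omega(z)z/(2\pi|z|^2)$ in Lemma \ref{l3}. This field has $\curl V=0$ and $\dv V=\lambda_r-\lambda_t$. Also $V^*\le C/|z|$ and $(V')^*\le C/|z|^2\le CE/|z|$, so the error is $O(I)$.

Since $\Re\Gamma\ge H>0$, the number $H/\Gamma$ lies in the closed disc with centre $1/2$ and radius $1/2$. Consequently
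\[
b\rad(x)-|b(x)|\le2\Re\Big(\frac{\bar x}{|x|}\,b(x)\frac{H(x)}{\Gamma(x)}\Big)\le b\rad(x)+|b(x)| .
\]
Inserting this in (\ref{key}) proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}

The flux of the Green function forces a fixed loss at each dyadic scale. The following consequence of the maximum principle measures that loss.

\begin{lemma}\label{l5}
Let $\nu$ be a probability measure with compact support in $\{\Re w>0\}$. Put $U(\zeta)=\int\log|w+\zeta|\,\nu(dw)$ and $F=\inf_{\Re\zeta\ge0}e^{U(\zeta)}$. Then
\[
e^{U(\zeta)}\ge F+e^{-1}\Re\zeta\qquad\text{for }\Re\zeta\ge0 .
\]
\end{lemma}

\begin{proof}
We have $F>0$ and $e^{U(\zeta)}\ge\Re\zeta$. The second fact proves the claim when $\Re\zeta\ge eF$. On the strip $0\le\Re\zeta\le eF$, the function $U(\zeta)-\log F-\Re\zeta/(eF)$ is harmonic and bounded below. It is nonnegative on both boundary lines, hence on the strip. There $e^{U(\zeta)}\ge F\exp\{\Re\zeta/(eF)\}\ge F+e^{-1}\Re\zeta$.
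\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Since $g_N\ge1$, we may assume that $N$ is large. We work in case (G), so $h(0)=g_N$. For $k\ge k_0$ with $2^k\le N/2$, put
\[
\Gamma_k=G-\frac{\log2^{k-1}}{\pi\sigma^2}+1,\qquad U_k(\zeta)=\int\lambda_{2^k}\log|\Gamma_k+\zeta|,\qquad F_k=\inf_{\Re\zeta\ge0}e^{U_k(\zeta)} .
\]
Then $\Re\Gamma_k\ge H+1$ for $|z|\ge2^{k-1}$. Also $\Gamma_k=\Gamma_{k+1}+\tau$, where $\tau=(\log2)/(\pi\sigma^2)$.

Let $2^{k+1}\le N/2$, and apply Lemma \ref{l4} to $\Gamma_k+\zeta$ with $r=2^k$ and $t=2^{k+1}$. For every $\zeta$ with $\Re\zeta\ge0$ it gives
\[
U_{k+1}(\zeta+\tau)\le U_k(\zeta)+\Delta_k,
\]
where $\Delta_k$ is the upper bound in that lemma and does not depend on $\zeta$. By Lemma \ref{l5}, the left side is at least $\log(F_{k+1}+\tau/e)$. Taking the infimum over $\zeta$, we obtain
\begin{equation}\label{step}
F_{k+1}+\tau/e\le e^{\Delta_k}F_k .
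\end{equation}
Put $\Sigma_k=\Delta_{k_0}+\dots+\Delta_k$. Multiply (\ref{step}) by $e^{-\Sigma_k}$ and sum over $k$. The sum telescopes, and
\begin{equation}\label{tel}
\frac\tau e\sum_{k\ge k_0,\ 2^{k+1}\le N/2}e^{-\Sigma_k}\le F_{k_0}.
\end{equation}

The weights $\omega$ of the successive steps add up to at most one, and the annuli in the terms $I$ have bounded overlap. So Lemma \ref{l1} gives, with a structural $K$,
\[
\Sigma_k\le\Lambda_+(2^{k+1})+KQ(2^{k+1})+C .
\]
To bound $F_{k_0}$, take $\zeta=-i\widetilde H(r_0)$. On the support of $\lambda_{r_0}$ we have $H\le Ch(0)$, so (\ref{dbar}) gives $|\Gamma_{k_0}+\zeta|\le C(h(0)+1)$ there. Hence $F_{k_0}\le Cg_N$.

Finally, $\Phi(n)=\exp\{-\Lambda_+(n)-KQ(n)\}$ is nonincreasing and at most one. By (\ref{tel}),
\[
\sum_{n=1}^N\frac{\Phi(n)}n\le C+C\sum_{k>k_0,\ 2^k\le N/2}\Phi(2^k)\le Cg_N .
\]
Under (\ref{rec}) we get $g_N\to\infty$, which is recurrence.
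\end{proof}

\section{Proof of Theorem \ref{t2}}\label{s3}

We now work in case (S), with $h=\mu$ and $G=H+i\widetilde H$. For every real $y$, the function $\Gamma=G-iy$ has real part $H$, so Lemmas \ref{l3} and \ref{l4} apply to it. Put
\[
m_r(y)=\int\lambda_r\log|G-iy| .
\]
By Lemmas \ref{l4} and \ref{l1}, uniformly in $y$,
\begin{equation}\label{radial}
-\Lambda_-(r)-C(1+Q(r))\le m_r(y)-m_{r_0}(y)\le\Lambda_+(r)+C(1+Q(r)).
\end{equation}
Since $|G-iy|\ge H$, and $H$ is positive and continuous,
\begin{equation}\label{inner}
m_{r_0}(y)\ge-C_\mu\quad\text{for all }y,\qquad m_{r_0}(0)\le C_\mu .
\end{equation}

\subsection{From circular means to single sites}

The imaginary part of $G$ may be much larger than $H$, so (\ref{radial}) does not yet bound $H$ from below. We will choose $y$ to remove the imaginary part at a given site. For this we need an estimate that is uniform in $y$.

\begin{lemma}\label{l6}
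For large $r$ there are numbers $T(x)$, $x\in A_r$, such that
\[
\big|\,m_r(y)-\log|G(x)-iy|\,\big|\le T(x)\qquad\text{for all real }y,
\]
and the average of $T$ over $A_r$ is at most $C(1+M(r)+Q(2r))$.
\end{lemma}

\begin{proof}
Fix a smooth radial probability density $\varphi$ supported in the unit disc, and put $\varphi_t(z)=t^{-2}\varphi(z/t)$. Let $x\in A_r$. Let $V_1$ be the field, radial about $x$, with divergence $\varphi_{r/10}(\cdot-x)-\varphi(\cdot-x)$. It is curl free and vanishes for $|z-x|\ge r/10$.

The function $\lambda_r-\varphi_{r/10}(\cdot-x)$ has integral zero. After rescaling to $r=1$, it is supported in $\{0.4\le|z|\le1.1\}$ and its derivatives are bounded uniformly in $x$. An annulus is connected, so this function is the divergence of a smooth field $V_2$ supported in $\{r/3<|z|<3r/2\}$, with $|V_2|\le C/r$ and $|V_2'|\le C/r^2$.

Thus $V=V_1+V_2$ satisfies $\dv V=\lambda_r-\varphi(\cdot-x)$ and
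\[
V^*(z)\le\frac C{1+|z-x|},\qquad(V')^*(z)\le\frac C{(1+|z-x|)^2},\qquad\int|\curl V|\le C .
\]
Apply Lemma \ref{l3} with $\Gamma=G-iy$. The term with the curl is $O(1)$, because $|\arg\Gamma|<\pi/2$. By (\ref{dbar}), $\log|\Gamma|$ has bounded gradient, so its mean against $\varphi(\cdot-x)$ is $\log|\Gamma(x)|+O(1)$. As $|H/\Gamma|\le1$, we may take
\[
T(x)=C+C\sum_{r/4<|x'|\le2r}\frac{|b(x')|}{1+|x'-x|}+C\int_{|z|\le2r}\Big(\frac{E(z)^2}{1+|z-x|}+\frac{E(z)}{(1+|z-x|)^2}\Big).
\]
Averaged over $x\in A_r$, the two kernels are $O(r^{-1})$ and $O(r^{-2}\log r)$. Using $E\le r^{1/2}E^2+r^{-1/2}$ in the last term, the average of $T$ is at most
\[
C+CM(r)+\frac Cr\int_{|z|\le2r}E^2 .
\]
Lemma \ref{l1} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{t2}}

\begin{proof}
(a) Let $x\in A_r$, and recall that $\log\mu(x)=\log H(x)+O(1)$. For the lower bound take $y=\widetilde H(x)$, so that $|G(x)-iy|=H(x)$. Lemma \ref{l6}, (\ref{radial}) and (\ref{inner}) give
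\[
\log H(x)\ge-\Lambda_-(r)-C(1+Q(r))-C_\mu-T(x).
\]
For the upper bound take $y=0$ and use $H\le|G|$:
\[
\log H(x)\le\Lambda_+(r)+C(1+Q(r))+C_\mu+T(x).
\]
Now average over $x\in A_r$.

(b) Take $K$ at least as large as in (a). Put $Z(r)=\Lambda(r)+KQ(r)$ and $Y_k=4^k\exp\{-Z(2^{k+1})\}$. As $Z$ is nondecreasing, (\ref{pos}) implies $\sum Y_k=\infty$. Call $k$ \emph{good} if $Z(2^{k+1})-Z(2^{k-2})\le6$.

If $k$ is good, then $M(2^k)\le6\pi\sigma^2$. By (a) and Jensen's inequality, $\mu(A_{2^k})\ge c_\mu Y_k$ for large good $k$, with $c_\mu>0$.

If $k\ge3$ is not good, then $Y_k\le64e^{-6}Y_{k-3}\le\frac12Y_{k-3}$. Hence for every $n\ge3$,
\[
\sum_{k=0}^nY_k\le2(Y_0+Y_1+Y_2)+2\sum_{3\le k\le n,\ k\text{ good}}Y_k .
\]
So the sum over good $k$ diverges. Each site lies in at most two of the sets $A_{2^k}$, and therefore $\mu$ has infinite mass.

(c) Repeat the proof of Lemma \ref{l4} with the inner density $\lambda_{r_0}$ and, as outer density, a smooth radial probability density $\tilde\lambda\le C/r$ supported in $\{r<|z|<r+1\}$. The bound on $(V')^*$ acquires an extra term $C/r$ on a shell of bounded width. Since $E$ is bounded, this adds $O(1)$ to the error. With Lemma \ref{l1} and (\ref{inner}) we get, for every real $y$,
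\[
\int\tilde\lambda\log|G-iy|\ge-\Lambda_-(r)-CQ(r)-C_\mu .
\]
Take $y=\widetilde H(r)$. By (\ref{dbar}), $|G'|\le CH$. Any point $z$ of the shell is joined to the point $r$ by an arc of the circle of radius $r$ and a radial segment of length at most one. Integrating along this path,
\[
|G(z)-iy|\le C\sum_{x:\ ||x|-r|\le C}\mu(x)\le C\mu\{|x|\ge r\}.
\]
The last step uses that $\mu$ is comparable at sites a bounded distance apart. This proves (c).
\end{proof}

\section{Proofs of the remaining results}\label{s4}

\subsection{Proof of Theorem \ref{t3}}

We use the following regularity theorem \cite{BKR}. Let $b$ be locally bounded, and let $\nu\ge0$ be a nonzero locally finite measure on a connected open set $\Omega$, with $\int\mathcal Lf\,d\nu=0$ for all $f\in C_c^\infty(\Omega)$. Then $\nu$ has a continuous, strictly positive density, which lies in $W^{1,q}_{\rm loc}(\Omega)$ for every $q<\infty$.

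If the diffusion is not recurrent, then it eventually leaves every compact set and spends a finite expected time in each \cite{Bh,Pi}. In that case let $\nu$ be its expected occupation measure from $0$, up to its lifetime, and set $s=1$. If it has a stationary distribution, let $\nu$ be that distribution and set $s=0$. In both cases It\^o's formula gives
\[
\int\mathcal Lf\,d\nu=-sf(0),\qquad f\in C_c^\infty(\mathbb R^2).
\]
Let $H$ be the density of $\nu$ on $\mathbb C\setminus\{0\}$, and put $j=bH-\frac12\nabla H$. Then $j-sz/(2\pi|z|^2)$ is divergence free there. Testing with radial $f$ that are constant near $0$ shows that its flux through circles is zero. So we may define $\widetilde H$ and $G$ as in Section \ref{s2}, with $\sigma=1$. The function $G$ is continuous and in $W^{1,q}_{\rm loc}$, and
\[
\db G=bH .
\]
Integration by parts now gives (\ref{key}) with no error term and with an integral in place of the sum. Lemma \ref{l4} follows with $I=0$. Up to additive constants, the functions in (\ref{def}) become
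\[
\Lambda_\pm(r)=\int_1^r\langle|b|\pm b\rad\rangle_t\,dt,\qquad\Lambda(r)=2\int_1^r\langle|b|\rangle_t\,dt .
\]

(a) Suppose the diffusion is not recurrent. The proof of (\ref{step}) and (\ref{tel}) applies for all $k\ge k_0$, and $F_{k_0}<\infty$. Hence $\sum_k\exp\{-\Lambda_+(2^k)\}<\infty$. Since $\Lambda_+$ is nondecreasing, the integral in (a) converges.

(b) Suppose there is a stationary distribution. Then (\ref{radial}) holds with $Q=0$, and (\ref{inner}) holds. In the proof of Lemma \ref{l6}, let $x$ be any point with $r/2\le|x|\le r$, replace $\varphi$ by $\varphi_t$ and let $t\downarrow0$. The bounds $|V(z)|\le C/|z-x|$ and $\int|\curl V|\le C$ are uniform in $t$, and $G$ is continuous. So the lemma holds with
\[
T(x)=C+C\int_{r/4<|z|\le2r}\frac{|b(z)|}{|z-x|}.
\]
The average of $T$ over the annulus is at most $C(1+\Lambda(2r)-\Lambda(r/4))$. The proofs of Theorem \ref{t2}(a) and (b) now apply with $Q=0$. They show that $\nu$ has infinite mass if the integral in (b) diverges, a contradiction. \qed

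\subsection{Proof of Corollaries \ref{c1} and \ref{c2}}

Partial summation gives
\[
\pi\sigma^2\Lambda(r)=\frac{N_1(r)}r+\int_1^r\frac{N_1(t)}{t^2}\,dt+O(1),
\]
and the same formula holds for $Q$ with $N_2$ in place of $N_1$. Recall that $\Lambda_\pm\le\Lambda$.

In Case 1, $\Lambda(r)+KQ(r)\le\log\log r+O(1)$, so (\ref{rec}) holds.

In Case 2, $\Lambda(r)\le(2a/\sigma^2+o(1))\log r$, $Q(r)=o(\log r)$ and $M(r)=O(1)$. If $a<\sigma^2$, then (\ref{pos}) holds. The tail bound follows from Theorem \ref{t2}(a) on $A_{2r}$ and Jensen's inequality.

In Case 3, $\Lambda(r)\le\big(2a/(\sigma^2(1-\alpha))+o(1)\big)r^{1-\alpha}$ and $Q(r)=o(r^{1-\alpha})$. We apply Theorem \ref{t2}(c).

In Corollary \ref{c2}, $|b|\le R$ and $\varepsilon\le2$, and both vanish outside $\mathcal I$. So $\Lambda+KQ\le C S$ with a structural $C$, and $c=1/C$ gives (\ref{rec}) and (\ref{pos}) respectively. \qed

\subsection{Proof of Proposition \ref{p1}, and optimality in the corollaries}\label{s43}

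Suppose $W$ has bounded increments between neighbours. Then $P_W$ satisfies (A1) and (A2). It is reversible with conductances $e^{(W(x)+W(y))/2}$, so it has a stationary measure comparable to $e^W$. The lattice $\mathbb Z^2$ carries a unit flow from $0$ to infinity of size $O(1/|x|)$. A flow of finite energy implies transience \cite{Ly}, so
\begin{equation}\label{flow}
P_W\ \text{ is transient if }\ \sum_{x\ne0}e^{-W(x)}|x|^{-2}<\infty .
\end{equation}

Now let $W(x)=w(|x|)$ as in Proposition \ref{p1}. For $|x|=r\ge2$ put
\[
\mathrm{err}(r)=\beta(r-1)-\beta(r+1)+\frac{\beta(r-1)}r+\beta(r-1)^2 .
\]
For a unit step $v$ we have $W(x+v)-W(x)=4\beta(r)\Re(v\bar x)/r+O(\mathrm{err}(r))$. Hence, for the walk $P_{\pm W}$,
\begin{equation}\label{drift}
b(x)=\pm\beta(r)\frac xr+O(\mathrm{err}(r)),\qquad\varepsilon(x)=O(\beta(r-1)).
\end{equation}
So far we have not used $\int\beta^2<\infty$. Under that assumption $Q$ is bounded and $\sum_x\mathrm{err}(|x|)/|x|<\infty$. Comparing the sums with integrals gives $\Lambda(r)=w(r)+O(1)$ for both walks, and $\Lambda_+(r)=w(r)+O(1)$ for $P_W$.

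If (\ref{rec}) fails for $P_W$, then (\ref{flow}) gives transience. If it holds, Theorem \ref{t1} gives recurrence. The walk $P_{-W}$ is positive recurrent exactly when $\sum_xe^{-W(x)}<\infty$, that is, when (\ref{pos}) fails. This proves the proposition.

For Corollary \ref{c1}, take first $\beta(r)=a/(r\log r)$ for large $r$. By (\ref{drift}), $N_1(r)\sim2\pi ar/\log r$, and $P_W$ is transient as soon as $2\pi a>\pi/2=\pi\sigma^2$. Next take $\beta(r)=\min(1,ar^{-\alpha})$ with $0<\alpha\le1$. By (\ref{drift}), $P_{-W}$ satisfies the hypotheses of Case 2 or Case 3. It is positive recurrent if $\alpha<1$, or if $\alpha=1$ and $a>\sigma^2$. Its stationary distribution is comparable to $e^{-W}$, and this attains the two tail bounds.

For Corollary \ref{c2}, take $W$ constant between circles, so that $\mathcal I$ lies within distance one of those circles. If $W=k\log4$ on $2^{2^k}\le|x|<2^{2^{k+1}}$, then $S(r)=O(\log\log r)$ and $P_W$ is transient by (\ref{flow}). If $W=-k\log8$ on $2^k\le|x|<2^{k+1}$, then $S(r)=O(\log r)$ and $P_W$ is positive recurrent. \qed

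\subsection{Proof of Proposition \ref{p2}}

For $x\in\mathbb R^d$ put $r=|x|$, $y=(x_1,x_2)$ and $U(x)=|y|^2+r$. Then
\[
\Delta U=4+\frac{d-1}r,\qquad|\nabla U|^2=4|y|^2+\frac{4|y|^2}r+1 .
\]
So $U\Delta U-|\nabla U|^2\le2(d+1)r$ for $r\ge1$. Let $b=0$ for $r<1$, and
\[
b=-\frac{(d+1)\,r\,\nabla U}{U|\nabla U|^2}\qquad\text{for }r\ge1 .
\]
Then $|b|\le d+1$, and $(\frac12\Delta+b\cdot\nabla)\log U\le0$ for $r\ge1$. Since $\log U\to\infty$, the diffusion is recurrent.

We also have $|b|\le Cr/\big(|y|(|y|^2+r)\big)$. Under the uniform law on the sphere of radius $r$, the projection $y$ has density at most $C/r^2$ on $\{|y|\le r/2\}$. So the spherical mean of $|b|$ is at most
\[
\frac Cr\int_0^\infty\frac{dt}{t^2+r}+\frac C{r^2}=O(r^{-3/2}).
\]
For a drift $\beta(|x|)x/|x|$ with $\beta$ integrable, the scale density of the radius is $r^{1-d}\exp\{-2\int_1^r\beta\}$. It is integrable at infinity for $d\ge3$, so that diffusion is transient. \qed

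\end{document}
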